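\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}

\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}

\title{The \v{C}ern\'y Problem for Random Inputs\\ and for $\epsilon$-machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
How many random letters does it take to synchronize an $n$-state
automaton? The automaton of pairs gives an upper bound exponential in
$n^2$, whereas the known examples are exponential in $n$. We prove that
independent uniform letters reset every complete synchronizing automaton
with $n$ states and $k\ge2$ letters in expected time at most
$k^{n-1}+Ck^{n-2}$, where $C$ is an absolute constant. Some automata need
at least $k^{n-1}$ letters on average.

For an exact $n$-state $\epsilon$-machine whose positive transition
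probabilities are at least $\theta\le1/2$, we deduce that the average state
uncertainty after $L$ symbols is at most $2n\cdot2^{-L/T}$ with
$T=O(n^6\theta^{-(n-1)})$, however close the distributions of different
states are. For $\theta<1/2$ this $T$ is optimal up to a polynomial factor
in $n$. Non-exact machines need one more term in $T$. In contrast, for each
fixed $\theta<1/2$ the synchronization rate constant of an exact
$\epsilon$-machine can be as large as $1-e^{-\Omega(n^2)}$.
\end{abstract}

\section{Preliminaries}

Let $\A=\langle Q,\Sigma,\delta\rangle$ be a deterministic finite automaton
(DFA) with $n\ge2$ states. The transition function may be partial, and we
say that $\A$ is \emph{complete} when it is total. We write $q.w$ for the
state reached from $q$ by a word $w$, and $S.w$ for the set of those $q.w$,
$q\in S$, that are defined. The \emph{rank} of $w$ is $|Q.w|$. Words of rank
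$1$ are \emph{reset} words, and an automaton that has one is
\emph{synchronizing}. A word $w$ \emph{compresses} $S$ if $|S.w|<|S|$. Two
distinct states $p,q$ form a \emph{deadlock} pair if $|\{p,q\}.w|\ne1$ for
all $w$.

By a \emph{machine} we mean a strongly connected DFA in which every state
$q$ carries a probability distribution $\Pb_q$ whose support is the set of
letters defined at $q$. In the state $q$ the machine generates a letter $a$
with probability $\Pb_q(a)$ and moves to $q.a$. This defines $\Pb_q(w)$ for
all words $w$. A machine is \emph{memoryless} if it is complete and $\Pb_q$
does not depend on $q$; this is just an automaton reading independent random
letters. A machine is an \emph{$\epsilon$-machine} if for all $p\ne q$ we
have $\Pb_p(w)\ne\Pb_q(w)$ for some $w$. It is \emph{exact} if its automaton
is synchronizing. An exact machine has no deadlock pairs, since one can lead
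a state of the pair to a state where a reset word is defined and then apply
that word. Throughout the paper,
\[
0<\theta\le1/2\quad\text{is a lower bound for all positive probabilities }\Pb_q(a).
\]

Let the initial state have a distribution $\pi$, and let an observer who
knows the machine and $\pi$ see the first $L$ generated letters. Denote by
$Q_L$ the conditional probability that the current state is not the most
likely one. The \emph{average state uncertainty} $\U(L)$ is the conditional
entropy of the current state, in nats. Travers and
Crutchfield~\cite{Emach,Amach} showed that, for stationary $\pi$, $\U(L)$
decays exponentially in every $\epsilon$-machine. In an exact machine so does
the probability of the set $NSYN_L$ of non-reset words of length $L$.
Berlinkov~\cite{Ber} gave polynomial time algorithms for the
\emph{synchronization rate constant}
$src(\A)=\lim_L\Pb_\pi(NSYN_L)^{1/L}$ and for the \emph{prediction rate
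constant} $prc(\A)$, the infimum of those $a>0$ for which
$\Pb(Q_L>a^L)\to0$. He proposed them as stochastic counterparts of the
length of a shortest reset word.

The central question about that length is the problem of
\v{C}ern\'y~\cite{Cerny}: how large can it be for $n$ states? See~\cite{Szy}
for a recent survey. We ask the same question in the stochastic setting.
Gusev~\cite{Gusev} exhibited binary automata that need exponentially many
random letters on average. As far as we know, the only general upper bounds
available come from the automaton of pairs and have the form
$\theta^{-O(n^2)}$. Bounds on the length of a single word cannot improve
this form, because merging one pair of states may take $\binom n2$ letters.
For the uncertainty, Wieczy\'nski~\cite[Lemma~24]{Wie} recently obtained a
uniform exponential bound under the assumption that the distributions
generated from any two states are separated by a fixed margin.

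We obtain the following answers.
\begin{itemize}
\item With independent letters, each of probability at least $\theta$, a
complete automaton reads a word of minimum rank in expected time at most
$(1+C\theta)\theta^{-(n-1)}$, where $C$ is an absolute constant. The term
$\theta^{-(n-1)}$ cannot be lowered (Theorem~\ref{th_time}).
\item In every exact $\epsilon$-machine, $\U(L)$ decays on the time scale
$O(n^6\theta^{-(n-1)})$, with no separation assumption. In a non-exact
machine only the separation of deadlock pairs enters the bound
(Theorem~\ref{th_pred}). For $\theta<1/2$ both terms of the bound are tight
up to polynomial factors in $n$ (Proposition~\ref{pr_lower}).
\item For each fixed $\theta<1/2$, the least value of $1-src(\A)$ over exact
$\epsilon$-machines with at most $n$ states is $e^{-\Theta(n^2)}$
(Theorem~\ref{th_src}).
\end{itemize}

Our proofs build on several known ideas. Ascending chains of subspaces and
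averaging with stationary weights are standard tools for reset words;
see~\cite{Kari,Stein} and especially~\cite{BS}, where they are combined with
words of small rank. Lemma~\ref{lem_half} rests on a finite-time version of
Friedman's theorem~\cite{Fried} that a word of minimum rank splits the states
into blocks of equal weight. Bounding the observer's error by geometric means
over unmerged pairs is also the starting point in~\cite{Wie}.

The following simple fact is used in all sections.

\begin{lemma}\label{lem_visits}
Let $Z$ be a set of states of a Markov chain that may be killed, and let
$\eta>0$. Suppose that for each $z\in Z$ there is $j\in\{0,\dots,\ell\}$ such
that the chain started at $z$ is killed exactly at step $j+1$ with
probability at least $\eta\theta^j$. Then, from any initial state, the
expected number of visits to $Z$ is at most
$\theta^{-\ell}/(\eta(1-\theta))$.
\end{lemma}
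\begin{proof}
Split $Z$ into sets $Z_0,\dots,Z_\ell$ according to $j$. The probability of
being in $Z_j$ at time $t$, multiplied by $\eta\theta^j$, is at most the
probability of being killed at step $t+j+1$. Summing over $t$ shows that
$Z_j$ gets at most $\theta^{-j}/\eta$ visits on average. Now sum over $j$.
\qed
\end{proof}

In particular, if some goal can always be achieved by generating a suitable
word of length at most $d$, then it is achieved in expected time at most
$\theta^{-d}/(1-\theta)$. To see this, take shortest such words, $\eta=\theta$
and $\ell=d-1$. Below, $C_1,C_2,\dots$ denote absolute constants.

\section{Bounding Synchronization Time}

For use in the next section, we work with a class of machines wider than the
memoryless ones. An equivalence $\sim$ on the states of a machine is a
\emph{twin congruence} if $p\sim q$ implies $\Pb_p(a)=\Pb_q(a)$ for all
letters $a$, and $p.a\sim q.a$ for all letters defined at $p$. Its classes
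again form a machine. We fix a machine, a twin congruence and a class $F$.

Let $\Gamma$ be the monoid of words that are defined on $F$ and map $F$ into
$F$. A \emph{loop} is a non-empty word of $\Gamma$ with no non-empty proper
prefix in $\Gamma$. The sequence generated from a state of $F$ almost surely
splits into independent identically distributed loops, whose law does not
depend on the state. Let $W_s$ be the product of the first $s$ loops. For
$u\in\Gamma$ we write $\Pb(u)$ for the common value of $\Pb_q(u)$, $q\in F$,
so that $\Pb(u)\ge\theta^{|u|}$. For a memoryless machine one can take $F=Q$,
and then loops are simply letters.

Up to and including Lemma~\ref{lem_total}, time is counted in loops and the
rank of $w\in\Gamma$ means $|F.w|$. The \emph{blocks} of $w$ are the sets
$\{q\in F\mid q.w=x\}$ for $x\in F.w$. The rank of a product does not exceed
the rank of any factor. Let $r_0$ be the minimum rank in $\Gamma$, and put
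$R_s=|F.W_s|$. For $r\ge r_0$ define
\[
\tau_r=\min\{s\mid R_s\le r\},\qquad t_r=\E\tau_r,\qquad
A_r=\E\sum_{0\le s<\tau_r}R_s .
\]
These expectations are finite, and they vanish for $r\ge|F|$. For
$r_0<r\le|F|$ let $c_r$ be the maximum, over $r$-element sets $I\subseteq F$,
of the expected time until $W_s$ compresses $I$. Put $c_r=0$ for $r>|F|$.
Then $c_r$ is non-increasing in $r$, and $c_{r+1}\le t_r\le A_r$. The rank
stays equal to $r>r_0$ for an expected time at most $c_r$, so
\begin{equation}\label{eq_A}
A_m\le A_{2m}+2m^2c_{m+1}\qquad(m\ge r_0).
\end{equation}
Also, for $s\ge1$ and $r\ge r_0$,
\begin{equation}\label{eq_markov}
\Pb(R_s>r)\le t_r/s,\qquad t_r\,\Pb(R_s\le r)\le s.
\end{equation}
The first inequality is Markov's. For the second, cut the sequence into
pieces of $s$ loops and wait for a piece of rank at most $r$.

For $q\in F$, the sequence $q.W_s$ is the state chain of the machine watched
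only in $F$. It is irreducible, and we denote its stationary distribution by
$\mu$. We first show that time averages approach $\mu$ on a scale much
shorter than $\theta^{-n}$. Put
\[
H=2n\,\theta^{-\lfloor n/2\rfloor}.
\]

\begin{lemma}\label{lem_mix}
Let $j$ be uniform in $\{0,\dots,M-1\}$ and independent of the loops. Then
$|\Pb(q.W_j\in S)-\mu(S)|\le H/M$ for all $q\in F$ and $S\subseteq F$.
\end{lemma}
\begin{proof}
For the chain on $F$, let $d(x,y)$ be the mean hitting time of $y$ from $x$,
with $d(x,x)=0$. For $x\ne y$ let $e(x,y)$ be the probability that the chain
started at $x$ visits $y$ before returning to $x$. We use two identities
valid for all finite irreducible chains~\cite[Chapter~2]{AF}: the sum
$K=\sum_y\mu(y)d(q,y)$ does not depend on $q$, and
$d(x,y)+d(y,x)=1/(\mu(x)e(x,y))$. The second one, used in both directions,
gives
\[
K=\sum_{\{x,y\}}\mu(x)\mu(y)\bigl(d(x,y)+d(y,x)\bigr)
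 =\sum_{\{x,y\}}\frac{\mu(x)+\mu(y)}{e(x,y)+e(y,x)},
\]
where the sums run over two-element subsets of $F$.

The probabilities $e(x,y)$ are the same in the state chain on $Q$. In that
chain let $g(z)$ be the probability of reaching $y$ before $x$ from $z$, so
that $g(x)=0$ and $g(y)=1$. One of the sets $\{g<1/2\}$ and $\{g>1/2\}$ has at
most $\lfloor n/2\rfloor$ elements; by symmetry, let it be the first. A simple
path from $x$ to $y$ leaves this set within $\lfloor n/2\rfloor$ steps, whence
$e(x,y)\ge\theta^{\lfloor n/2\rfloor}/2$. Therefore $K\le H$.

Now choose an independent target with distribution $\mu$, and let $\sigma$ be
its hitting time from $q$. Then $\E\sigma=K$, and $q.W_{\sigma+i}$ has
distribution $\mu$ for every $i\ge0$. The numbers of visits to $S$ during
$[0,M)$ and during $[\sigma,\sigma+M)$ differ by at most $\sigma$. Taking
expectations proves the lemma.
\qed
\end{proof}

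The next lemma bounds the cost of one compression. The point is that the
waiting time for a specific word of linear length is \emph{added} to the cost
of the previous compressions rather than multiplied by it.

\begin{lemma}\label{lem_drop}
For $r_0<r\le|F|$ we have
\[
c_r\le A_r+\frac{\theta^{-(n-r+1)}}{(1-\theta)^2}.
\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $K$, and fix $I\subseteq F$ with $|I|=r$. Let
$[S]\in\mathbb R^Q$ be the characteristic row vector of a set $S$, and let
$[u]$ be the $0$--$1$ matrix of the action of a word $u$. Each non-zero vector
$[I][u]$ is supported in a single class and has coordinate sum $r$.

The spaces spanned by $\{[I][u]\mid |u|\le l\}$, $l=0,1,\dots$, increase
strictly until they stabilize. So the span of all vectors $[I][u]$ has a basis
of such vectors that starts with $[I]$ and whose $j$-th member has
$|u|\le j-1$. Let $v_i=[I][u_i]$, $i=1,2,\dots$, be the members supported in
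$F$, in the same order. Then $u_i\in\Gamma$, and the $v_i$ span all $[I][u]$
with $u\in\Gamma$. At most $n-|F|$ members are supported outside $F$, so
\begin{equation}\label{eq_len}
|u_i|\le i-1+n-|F|.
\end{equation}

We claim that for every $w\in\Gamma$ of rank at most $r$ there is an index
$i\le|F|-r+2$ such that
\begin{equation}\label{eq_claim}
u_iw\text{ compresses }I\quad\text{and}\quad
v_i[w]\notin\operatorname{span}\{v_j[w]\mid j<i\}.
\end{equation}
If the rank is less than $r$, take $i=1$. If it equals $r$, the space
\[
X=\{v\in\mathbb R^F\mid v[w]\text{ is a multiple of }[F.w]\}
\]
has dimension $|F|-r+1$. For $u\in\Gamma$, the word $uw$ fails to compress $I$
if and only if $[I][u][w]=[F.w]$. By comparing coordinate sums, this is
equivalent to $[I][u]\in X$. Since $r>r_0$, some $u\in\Gamma$ compresses $I$,
and so some $v_i$ lies outside $X$. The first such $v_i$
satisfies~\eqref{eq_claim}, and $i-1\le\dim X$. This proves the claim.

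From now on, $i$ ranges over the indices not exceeding $|F|-r+2$. The $i$-th
\emph{trial} reads random loops in two phases. In the first phase it checks
whether they spell $u_i$, and it ends at the first loop that deviates. If
$u_i$ has been spelled, the second phase begins. With $W'_s$ denoting the
product of the next $s$ loops, this phase ends at the first time $s=\sigma_i$
such that
\[
|F.W'_s|\le r\quad\text{or}\quad
v_i[W'_s]\in\operatorname{span}\{v_j[W'_s]\mid j<i\}.
\]
The trial \emph{succeeds} if the word it has read compresses $I$. Let $a_i$ be
the probability of success given that the second phase takes place.

Run all second phases on the same sequence $W'_s=W_s$. A linear dependence
persists under multiplication on the right. Hence the index given
by~\eqref{eq_claim} for $w=W_{\tau_r}$ has $\sigma_i=\tau_r$, and its trial
succeeds. Further, for each $s$ the vectors $v_i[W_s]$ with $\sigma_i>s$ are
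linearly independent and supported in $F.W_s$. There are at most $R_s$ of
them, and there are none if $s\ge\tau_r$. Thus
\begin{equation}\label{eq_sums}
\sum_i a_i\ge1,\qquad \sum_i\E\sigma_i\le A_r .
\end{equation}

If $u_i$ is the product of loops $y_1,\dots,y_l$, the first phase has mean
duration $\sum_{j<l}\Pb(y_1\cdots y_j)=\Pb(u_i)\,b_i$, where
\[
b_i=\sum_{j=0}^{l-1}\frac1{\Pb(y_{j+1}\cdots y_l)}
\le\frac{\theta^{-|u_i|}}{1-\theta}.
\]
By~\eqref{eq_len} and~\eqref{eq_sums}, $\sum_i(b_i+\E\sigma_i)\le K$. So we
can select an index with $a_i>0$ and $b_i+\E\sigma_i\le Ka_i$. Its trial has
mean duration $\Pb(u_i)(b_i+\E\sigma_i)$ and succeeds with probability at
least $\Pb(u_i)a_i>0$.

After a failure the image of $I$ is again an $r$-element set, and we run the
trial selected for that set. There are finitely many such sets, so almost
surely we stop with a success. Given the past, the mean duration of each trial
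is at most $K$ times its probability of success. Exactly one trial succeeds,
so the total mean duration is at most $K$.
\qed
\end{proof}

Iterating Lemma~\ref{lem_drop} loses a factor of order $r$ at each rank $r$,
which is too much for a fixed alphabet. We avoid this by showing that a single
compression, if it comes late enough, forces the rank to be halved soon
afterwards.

\begin{lemma}\label{lem_half}
For every $m\ge r_0$ we have
\[
A_m\le2^{24}m^9\bigl(A_{2m}+H+\theta^{-(n-m)}\bigr).
\]
\end{lemma}
\begin{proof}
We may assume $m<|F|$. Put
\[
D=\bigl\lceil A_{2m}+H+\theta^{-(n-m)}\bigr\rceil,\qquad M=12m^2D .
\]
By~\eqref{eq_A} it suffices to prove that $c_{m+1}\le2^{21}m^7D$. Call a set
$S\subseteq F$ \emph{light} if $\mu(S)<1/(2m+1)$, and \emph{heavy} if
$\mu(S)\ge2/(2m+1)$. Let $V$ denote a product of $j$ random loops, where $j$
is uniform in $\{0,\dots,M-1\}$.

\smallskip\noindent\emph{Step 1: light blocks disappear.}
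Let $S$ be light. The set $F.W_{2M}$ is contained in the image of $F$ under
the last $M+j$ loops of $W_{2M}$. Their product is distributed as $W_MV$ with
independent factors. By~\eqref{eq_markov} and Lemma~\ref{lem_mix},
\[
\Pb(F.W_{2M}\cap S\ne\emptyset)
\le\frac{t_{2m}}M+2m\Bigl(\mu(S)+\frac HM\Bigr)
\le\frac{2m}{2m+1}+\frac{2mD}M\le1-\frac1{6m}.
\]
Consequently, if a word has a light block, then prepending $2M$ random loops
lowers its rank with probability at least $1/(6m)$.

Let $p_s$ be the probability that $R_s\le2m$ and $W_s$ has a light block, and
let $f(s)=\E\min(R_s,2m)$. We have shown that
$p_s\le6m\,(f(s)-f(s+2M))$. The sum of $p_s$ over the first $96m^2$ positive
multiples $s$ of $2M$ is therefore at most $12m^2$. Fix one of them with
$p_s\le1/8$. Then
\[
24D\le2M\le s\le2304\,m^4D .
\]
Since $\Pb(R_s>2m)\le t_{2m}/s\le1/24$, the word $W_s$ has a light block with
probability at most $1/6$.

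\smallskip\noindent\emph{Step 2: one compression creates a heavy block.}
Let $r$ be the least integer with $r\ge m$ and $t_r\le6s$. Then $r\le2m$ and
$r\le|F|$. If $r=m$, then $c_{m+1}\le t_m\le6s$ and we are done. So let $r>m$.
By~\eqref{eq_markov}, $\Pb(R_s<r)\le s/t_{r-1}<1/6$. Hence, with probability at
least $2/3$, the word $W_s$ has rank at least $r$ and no light block.

We have $A_r\le A_{2m}+2mt_r$, so Lemma~\ref{lem_drop} gives
\[
c_r\le A_{2m}+12ms+4\theta^{-(n-m)}\le4D+12ms\le13ms .
\]
Thus, whenever $R_s\ge r$, the next $26ms$ loops compress $F.W_s$ with
conditional probability at least $1/2$. Such a compression unites two blocks
of $W_s$. So for $s'=s+26ms$ the word $W_{s'}$ has a heavy block with
probability at least $1/3$.

\smallskip\noindent\emph{Step 3: a heavy block compresses any $m+1$ states.}
Let $I\subseteq F$ have $m+1$ elements and let $S$ be heavy. Let $N$ be the
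number of $q\in I$ with $q.V\in S$. By Lemma~\ref{lem_mix},
\[
\E N\ge(m+1)\Bigl(\frac2{2m+1}-\frac HM\Bigr)
\ge1+\frac1{2m+1}-\frac{2mD}M\ge1+\frac1{6m}.
\]
On the other hand, $\E N\le1+m\Pb(N\ge2)$. Hence $\Pb(N\ge2)\ge1/(6m^2)$.
Taking for $S$ a heavy block of an independent copy of $W_{s'}$, we see that
$V$ followed by this copy compresses $I$ with probability at least
$1/(18m^2)$. So does the longer word $W_{M+s'}$. This holds for every $I$, and
$M+s'\le28ms$. Therefore
\[
c_{m+1}\le18m^2\cdot28ms\le2^{21}m^7D,
\]
as required.
\qed
\end{proof}

\begin{lemma}\label{lem_total}
We have $t_{r_0}\le\theta^{-(n-1)}+C_1\theta^{-(n-2)}$.
\end{lemma}
\begin{proof}
Put $m_0=\max(r_0,2)$ and $m_j=2^jm_0$. We first show that
$\theta^{n-2}A_{m_0}$ is bounded by an absolute constant. If $m_0\ge n$, then
$A_{m_0}=0$. Otherwise $n\ge3$, and we apply Lemma~\ref{lem_half} to each
$m_j<n$ in turn. Since $j+1\le\log_2m_j$, we have
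\[
\prod_{i=0}^j2^{24}m_i^9\le G(m_j),\qquad\text{where }
G(x)=(2^{24}x^9)^{\log_2x}.
\]
It follows that
\begin{align*}
\theta^{n-2}A_{m_0}
&\le\theta^{n-2}\sum_{j:\,m_j<n}G(m_j)\bigl(H+\theta^{-(n-m_j)}\bigr)\\
&\le2n^2G(n)\,\theta^{\lceil n/2\rceil-2}+\sum_{x=2}^\infty G(x)\,\theta^{x-2}.
\end{align*}
All exponents of $\theta$ in the last line are non-negative, so we may replace
$\theta$ by $1/2$. As $G(x)=2^{O(\log^2x)}$, the result is bounded by an
absolute constant.

If $r_0\ge2$, we conclude by $t_{r_0}\le A_{m_0}$. If $r_0=1$, then
Lemma~\ref{lem_drop} gives
$t_1\le t_2+c_2\le2A_2+\theta^{-(n-1)}(1-\theta)^{-2}$. It remains to note
that $(1-\theta)^{-2}\le1+6\theta$ for $\theta\le1/2$.
\qed
\end{proof}

We can now prove our first main result. Strong connectivity is not assumed in
it.

\begin{theorem}\label{th_time}
There is an absolute constant $C$ with the following property. Let a complete
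$n$-state DFA read independent identically distributed letters, each letter
having probability at least $\theta\le1/2$. Then the expected number of
letters until the word read has minimum rank is at most
\[
\theta^{-(n-1)}+C\,\theta^{-(n-2)} .
\]
In particular, this bounds the expected time to reset a synchronizing
automaton. Conversely, if some letter has probability exactly $\theta$, there
is a complete synchronizing $n$-state DFA for which this time is at least
$\theta^{-(n-1)}$.
\end{theorem}
\begin{proof}
For a strongly connected automaton, apply Lemma~\ref{lem_total} with $F=Q$.
Otherwise let the closed strongly connected components have sizes
$n_1,\dots,n_l$, and call the remaining $N\le n-1$ states transient. Note that
$\sum_i(n_i-1)=n-N-l\le n-2$.

The number of transient states in the current image of $Q$ never increases.
While it equals $j\ge1$, one of these states is at distance at most $N-j+1$
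from the closed components. By Lemma~\ref{lem_visits}, the number decreases in
expected time at most $\theta^{-(N-j+1)}/(1-\theta)$. So it becomes zero in
expected time at most
$\theta^{-N}(1-\theta)^{-2}\le\theta^{-(n-1)}+6\theta^{-(n-2)}$.

After that we wait, for each closed component in turn, for a factor of minimum
rank on that component. The whole word then has minimum rank on $Q$. By
Lemma~\ref{lem_total} this takes expected time at most
\[
(1+C_1)\sum_{i:\,n_i\ge2}\theta^{-(n_i-1)}\le(1+C_1)\,\theta^{-(n-2)},
\]
because a sum of numbers that are at least $2$ does not exceed their product.

For the converse, let $a$ have probability $\theta$. As in~\cite{Gusev}, we
use an automaton that waits for a fixed factor. The minimal DFA of
$\Sigma^*a^{n-1}\Sigma^*$ has $n$ states, and it is reset exactly when
$a^{n-1}$ first occurs. This takes $\theta^{-1}+\dots+\theta^{-(n-1)}$ letters
on average.
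\qed
\end{proof}

\begin{corollary}\label{cor_src}
The largest expected time to reset a complete synchronizing $n$-state DFA by
independent uniform letters from a $k$-letter alphabet, $k\ge2$, lies between
$k^{n-1}$ and $k^{n-1}+Ck^{n-2}$. Every exact memoryless machine satisfies
\[
1-src(\A)\ge\frac{\theta^{n-1}}{1+C\theta}.
\]
\end{corollary}
\begin{proof}
The first statement is the case $\theta=1/k$. Factors of non-reset words are
non-reset, so for a memoryless machine $\Pb(NSYN_L)$ is submultiplicative in
$L$. Hence $\Pb(NSYN_L)\ge src(\A)^L$, and the expected reset time is at least
$1/(1-src(\A))$.
\qed
\end{proof}

The next section needs the following consequence of Lemma~\ref{lem_total}.

\begin{corollary}\label{cor_twins}
Let $\sim$ be a twin congruence of a machine, and let $p\sim q$. The expected
number of letters generated from $p$ until the images of $p$ and $q$ coincide
or form a deadlock pair is at most $C_2n\,\theta^{-(n-1)}$.
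\end{corollary}
\begin{proof}
Choose a class $F$ of stationary probability at least $1/n$. The mean length
of a loop is the mean return time to $F$, which is at most $n$. By
Lemma~\ref{lem_visits} the pair enters $F$ after at most $2\theta^{-(n-1)}$
letters on average. By Wald's identity, a word $w\in\Gamma$ with $|F.w|=r_0$
is then generated after at most $nt_{r_0}$ further letters on average. Any two
states of $F.w$ form a deadlock pair. Indeed, the same words are defined at
both. A word merging them could be extended to a word $u\in\Gamma$, and then
$|F.wu|<r_0$.
\qed
\end{proof}

\section{Bounding Prediction Time}

In this section $\A$ is an $\epsilon$-machine. The observer can stop confusing
two states either because they merge or because they generate letters with
different probabilities. To measure the second effect, put
\[
h(p,q)=1-\sum_{a\in\Sigma}\sqrt{\Pb_p(a)\Pb_q(a)}
=\frac12\sum_{a\in\Sigma}\Bigl(\sqrt{\Pb_p(a)}-\sqrt{\Pb_q(a)}\Bigr)^2 .
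\]
Thus $\sqrt h$ is the Hellinger distance, and it satisfies the triangle
inequality. Let $h^*(p,q)$ be the maximum of $h(p.u,q.u)$ over all words $u$
of length at most $n-2$ that are defined at both states. Define
\[
\gamma=\min\{h^*(p,q)\mid\{p,q\}\text{ is a deadlock pair}\}.
\]
If there are no deadlock pairs, as in exact machines, we set $1/\gamma=0$.

Consider the following Markov chain $\B$ on two-element subsets of $Q$. From
$\{p,q\}$ it reads a letter $a$ with probability $\sqrt{\Pb_p(a)\Pb_q(a)}$ and
moves to $\{p.a,q.a\}$, being killed if $p.a=q.a$. It is also killed with the
remaining probability $h(p,q)$. It survives $L$ steps with probability
\[
\beta_L(p,q)=\sum_{w\in\Sigma^L:\ |\{p,q\}.w|=2}\sqrt{\Pb_p(w)\Pb_q(w)} .
\]

\begin{lemma}\label{lem_U}
For every initial distribution $\pi$,
\[
\E Q_L\le\U(L)\le(n-1)\max_{p\ne q}\beta_L(p,q).
\]
\end{lemma}
\begin{proof}
For a probability vector $\phi$, Jensen's inequality and $\ln t\le t-1$ give
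\[
1-\max_x\phi_x\le\sum_x\phi_x\ln\frac1{\phi_x}
\le\ln\Bigl(\sum_x\sqrt{\phi_x}\Bigr)^2\le\sum_{x\ne y}\sqrt{\phi_x\phi_y}.
\]
The observer's conditional distribution $\phi$ after a word $w$ satisfies
$\Pb_\pi(w)\phi_x=\sum_{p:\,p.w=x}\pi_p\Pb_p(w)$. Multiply the displayed
inequalities by $\Pb_\pi(w)$, sum over $w\in\Sigma^L$, and use subadditivity
of the square root. This gives
$\E Q_L\le\U(L)\le\sum_{p\ne q}\sqrt{\pi_p\pi_q}\,\beta_L(p,q)$. Finally,
$\sum_{p\ne q}\sqrt{\pi_p\pi_q}\le n-1$.
\qed
\end{proof}

So we have to bound the lifetime of $\B$. Pairs with large $h^*$ are handled
by Lemma~\ref{lem_visits}. A pair with small $h^*$ generates a congruence that
is almost a twin congruence, by the classical argument on distinguishing
words.

\begin{lemma}\label{lem_cong}
Let $p\ne q$, and suppose that the same words of length at most $n-1$ are
defined at $p$ and at $q$. Then there is an equivalence $\sim$ with $p\sim q$
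such that, whenever $x\sim y$, the same letters are defined at $x$ and $y$,
each such letter $a$ gives $x.a\sim y.a$, and $h(x,y)\le n^2h^*(p,q)$.
\end{lemma}
\begin{proof}
Let $\rho_j$ be the equivalence generated by the pairs $(p.u,q.u)$ with
$|u|\le j$. These equivalences increase and $\rho_0$ has $n-1$ classes, so
$\rho_j=\rho_{j+1}$ for some $j\le n-2$. Take this $\rho_j$ as $\sim$. Two
equivalent states are joined by a chain of at most $n-1$ generating pairs. At
the two states of a generating pair the same letters are defined, and each of
these letters maps the pair into $\rho_{j+1}=\rho_j$. The bound on $h(x,y)$
follows from the triangle inequality along the chain.
\qed
\end{proof}

The lemma applies to every deadlock pair. If such a pair had $h^*=0$, its
states would generate the same distribution, which is impossible in an
$\epsilon$-machine. Hence $\gamma>0$.

Call a pair \emph{close} if $h^*(p,q)\le\theta/(2n^6)$. For close pairs we
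will change the probabilities slightly and apply Corollary~\ref{cor_twins}.
The change is only polynomially small, while the times involved are
exponential. It is harmless because of the following form of the matrix-tree
theorem.

\begin{lemma}[{\cite[Chapter~6, Lemma~3.4]{FW}}]\label{lem_FW}
In a Markov chain with $N$ transient states and one absorbing state, the mean
absorption time from a given state is a ratio of two polynomials in the
probabilities of transitions between distinct states. These polynomials depend
only on $N$ and the initial state, have non-negative coefficients, and are
homogeneous of degrees $N-1$ and $N$.
\end{lemma}

Consequently, if all these probabilities are multiplied by factors in
$[1/\lambda,\lambda]$, the mean absorption time grows by a factor of at most
$\lambda^{2N}$.

\begin{lemma}\label{lem_close}
Started from a close pair, $\B$ is killed or reaches a deadlock pair in
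expected time at most $e^4C_2n\,\theta^{-(n-1)}$.
\end{lemma}
\begin{proof}
Let $\{p,q\}$ be close. If some letter is defined at exactly one of two states
$x,y$, then $h(x,y)\ge\theta/2$. By induction on the length, the same words of
length at most $n-1$ are therefore defined at $p$ and $q$. Take the
equivalence from Lemma~\ref{lem_cong}. For $x\sim y$ and a letter $a$ defined
at $x$ we get
\[
\Bigl|\sqrt{\Pb_x(a)}-\sqrt{\Pb_y(a)}\Bigr|\le\sqrt{2h(x,y)}\le\frac{\sqrt\theta}{n^2},
\qquad\text{so}\qquad\sqrt{\frac{\Pb_x(a)}{\Pb_y(a)}}\le e^{1/n^2}.
\]
Choose a representative in each class, and give every state $x$ the letter
distribution $\widetilde\Pb_x$ of its representative. The new machine has the
same automaton and the same lower bound $\theta$, and $\sim$ is a twin
congruence of it.

Let $Z$ be the set of non-deadlock pairs of distinct equivalent states.
Consider two Markov chains on $Z$, both absorbed when the pair merges or
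becomes deadlock. From $\{x,y\}$ they read a letter $a$ with probabilities
\[
\widetilde\Pb_x(a)\qquad\text{and}\qquad
\frac{\sqrt{\Pb_x(a)\Pb_y(a)}}{1-h(x,y)},
\]
respectively. By Corollary~\ref{cor_twins}, the first chain is absorbed in
expected time at most $C_2n\,\theta^{-(n-1)}$ from any state. The numerator of
the fraction is within a factor $e^{2/n^2}$ of $\widetilde\Pb_x(a)$. Summing
over $a$, the denominator is within the same factor of $1$. Apply
Lemma~\ref{lem_FW} with $\lambda=e^{4/n^2}$ and $N=|Z|\le n^2/2$. It shows
that the second chain is at most $e^4$ times slower than the first. Finally,
on $Z$ the chain $\B$ is the second chain with additional killing.
\qed
\end{proof}

This brings us to the second main result.

\begin{theorem}\label{th_pred}
Let $\A$ be an $n$-state $\epsilon$-machine whose positive transition
probabilities are at least $\theta\le1/2$. For every initial distribution and
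every $L\ge0$,
\[
\E Q_L\le\U(L)\le2n\cdot2^{-L/T},\qquad\text{where}\quad
T=C_3n^6\theta^{-(n-1)}+\frac{4\theta^{-(n-2)}}{\gamma}
\]
and $C_3$ is an absolute constant. If $\A$ is exact, the second term of $T$ is
absent.
\end{theorem}
\begin{proof}
Let a word $u$ attain the maximum in $h^*(p,q)>0$. Started from $\{p,q\}$, the
chain $\B$ reads $u$ and is killed at the next step with probability at least
$\theta^{|u|}h^*(p,q)$. By Lemma~\ref{lem_visits} with $\ell=n-2$, the pairs
that are not close get at most $4n^6\theta^{-(n-1)}$ visits on average, and
the deadlock pairs get at most $2\theta^{-(n-2)}/\gamma$.

The first of these bounds covers the time before $\B$ visits a close pair.
Lemma~\ref{lem_close} covers the time from then until it is killed or reaches
a deadlock pair. After that it visits only deadlock pairs, and the second
bound applies. So, with $C_3=8+2e^4C_2$, the mean lifetime
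$\sum_{L\ge0}\beta_L(p,q)$ is at most $T/2$ for every pair.

Since $\beta_L$ is non-increasing in $L$, we get
$\beta_{\lfloor T\rfloor}(p,q)\le1/2$ for every pair. The Markov property then
yields $\beta_L(p,q)\le2\cdot2^{-L/T}$, and Lemma~\ref{lem_U} completes the
proof.
\qed
\end{proof}

By Markov's inequality, $prc(\A)\le2^{-1/T}$. For a stationary source, the
theorem also bounds the error of the block estimates of the entropy rate.
Indeed, the entropy rate is the conditional entropy of the next letter given
the current state~\cite[Proposition~1]{Amach}. So the conditional entropy of
the next letter given $L$ previous letters exceeds it by at most $\U(L)$.

Neither term of $T$ can be improved by more than a polynomial factor in $n$.

\begin{proposition}\label{pr_lower}
Let $n\ge3$ and $\theta<1/2$. Among binary $n$-state $\epsilon$-machines with
transition probabilities at least $\theta$ and stationary initial
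distribution, there are
\begin{itemize}
\item an exact machine with $\E Q_L\ge1/32$ for all $L\le\theta^{-(n-1)}/4$;
\item non-exact machines, with arbitrarily small $\gamma$, such that
$\E Q_L\ge1/32$ for all $L\le\theta^{-(n-2)}/(4\gamma)$.
\end{itemize}
\end{proposition}
\begin{proof}
Take the states $0,\dots,n-2$ and $z$. Put $z.a=z$ and $z.b=0$, $i.b=z$ for
all $i$, and $i.a=i+1$ for $i<n-2$. In the first machine $(n-2).a=z$, and in
the second $(n-2).a=n-2$. The letter $a$ has probability $\theta$ at all
states except $n-2$, where it has a probability $\theta'$ with
$\theta<\theta'\le\min(2\theta,1/2)$. Powers of $a$ distinguish all states, so
both are $\epsilon$-machines. The first is reset by $a^{n-1}$. In the second
the deadlock pairs are the pairs $\{i,z\}$, and $\gamma=h(n-2,z)$ tends to $0$
as $\theta'\to\theta$.

Each machine alternates between sojourns at $z$ and sojourns in the other
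states, the latter starting at $0$. Every sojourn has mean length at most $2$,
so $\pi_0,\pi_z\ge1/4$. Summing over the words of length $L$ with $0.w\ne z.w$
and using the Cauchy--Schwarz inequality, we get
\[
\E Q_L\ge\frac14\sum_w\min\bigl(\Pb_0(w),\Pb_z(w)\bigr)\ge\frac18\,\beta_L(0,z)^2 .
\]

Started from $\{0,z\}$, the chain $\B$ stays among the pairs $\{i,z\}$ and can
be killed only from $\{n-2,z\}$. In the first machine it is at this pair, at
any given time, with probability at most $\theta^{n-2}$, and it is then killed
with probability at most $\theta'\le2\theta$. In the second machine these
probabilities are at most $\theta^{n-2}\sum_{j\ge0}2^{-j}=2\theta^{n-2}$ and
$\gamma$. In both cases $\beta_L(0,z)\ge1/2$ in the stated range of $L$.
\qed
\end{proof}

\section{Bounding Synchronization Rate}

In view of Corollary~\ref{cor_src} and Theorem~\ref{th_pred}, one might expect
that $1-src(\A)\ge\theta^{O(n)}$ for all exact $\epsilon$-machines. This is
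false. When the probabilities depend on the state, the true state can keep
another state away from itself.

Fix $m\ge2$ and $\theta<1/2$, and put $\xi=\sqrt{\theta(1-\theta)}$. The
machine $\mathscr R_m$ has the letters $a,b$ and the $6m-1$ states
$0,1,\dots,5m-1$ and $1',\dots,(m-1)'$. We say that $i$ and $i'$ have
\emph{position} $i$. The letter $a$ sends every state of position $i$ to the
state $i+1\bmod5m$. The letter $b$ does the same on the states
$1,\dots,5m-1$, and on the others it acts by
\[
0\to1'\to2'\to\dots\to(m-1)'\to m+1 .
\]
Thus every state moves around a circle at unit speed, except that it gains one
position when $b^m$ is read from $0$. We call this a \emph{jump}. The
probability of $b$ at a state of position $i$ is
\[
\xi\ \text{ if }0\le i<m,\qquad\theta\ \text{ if }m\le i<3m,\qquad
1-\theta\ \text{ if }3m\le i<5m .
\]
All transition probabilities are at least $\theta$.

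\begin{lemma}\label{lem_R}
$\mathscr R_m$ is an exact $\epsilon$-machine.
\end{lemma}
\begin{proof}
The automaton is clearly strongly connected. Along the powers of $a$, states
of different positions see different cyclic shifts of the above pattern of
probabilities, so they generate different distributions. So do $i$ and $i'$,
because $b^{m-i}$ sends them to different positions.

The letter $a$ maps all states to unprimed ones and permutes the unprimed
states cyclically. The word $b^ma^{4m}$ sends $0$ to $1$ and fixes all other
unprimed states. These two maps are the letters of the \v{C}ern\'y automaton
with $5m$ states, which is synchronizing~\cite{Cerny}.
\qed
\end{proof}

\begin{theorem}\label{th_src}
Every exact $n$-state $\epsilon$-machine with positive transition
probabilities at least $\theta\le1/2$ satisfies
$1-src(\A)\ge\theta^{n(n-1)}/2$. On the other hand, for $\theta<1/2$, $m\ge2$
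and $n=6m-1$,
\[
1-src(\mathscr R_m)\le\Bigl(\frac\theta{1-\theta}\Bigr)^{(n+1)(n-5)/72}.
\]
\end{theorem}
\begin{proof}
Consider the chain on ordered pairs $(p,q)$ of distinct states that reads a
letter $c$ with probability $\Pb_p(c)$ and is killed unless $|\{p,q\}.c|=2$.
By~\cite[Section~2]{Ber}, $src(\A)$ is the spectral radius of its transition
matrix. Hence $1/(1-src(\A))$ is at most its largest mean lifetime. In an
exact machine this chain can be killed from every pair, and a shortest word
doing so has length at most $n(n-1)$. Lemma~\ref{lem_visits} now gives the
first statement.

For the second, put $\kappa=\theta/(1-\theta)$ and $J=\{m+1,\dots,4m\}$. Start
$\mathscr R_m$ at a state $x\in J$, and let a second copy of the automaton,
started at $0$, read the generated letters. A \emph{round} lasts until the
second copy returns to $0$, that is, $5m$ or $5m-1$ letters.

The second copy jumps if the first $m$ letters are all $b$. They are generated
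at the positions $x,\dots,x+m-1$, so the probability $g(x)$ of this jump
equals $\theta^m$ for $x\le2m$ and $(1-\theta)^m$ for $x\ge3m$. The machine
itself comes to $0$ at time $5m-x\ge m$. It then jumps with probability
$\xi^m$, independently of the first $m$ letters, and this is settled by time
$6m-x\le5m-1$. So at the end of the round the machine is at $x+1$ or at $x-1$
with the respective probabilities
\[
p^+(x)=(1-g(x))\,\xi^m,\qquad p^-(x)=g(x)\,(1-\xi^m),
\]
and at $x$ otherwise. The rounds thus define a birth-and-death chain, which we
kill when it leaves $J$. Let $K$ be its transition matrix.

Choose positive weights $\nu$ on $J$ with
$\nu(x)p^+(x)=\nu(x+1)p^-(x+1)$. Since $\theta<\xi<1-\theta$ and
$\theta/\xi=\xi/(1-\theta)=\sqrt\kappa$, we have
\begin{align*}
\frac{\nu(x)}{\nu(x+1)}&=\frac{\theta^m(1-\xi^m)}{\xi^m(1-\theta^m)}\le\kappa^{m/2}
&&(m+1\le x<2m),\\
\frac{\nu(x+1)}{\nu(x)}&=\frac{\xi^m(1-(1-\theta)^m)}{(1-\theta)^m(1-\xi^m)}\le\kappa^{m/2}
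&&(3m\le x<4m).
\end{align*}
Therefore $\nu(m+1)+\nu(4m)\le\kappa^{m(m-1)/2}\,(\nu(2m)+\nu(3m))$. The matrix
$K$ is self-adjoint with respect to $\nu$, and killing occurs only at the two
ends of $J$. The Rayleigh quotient of the constant vector shows that the
largest eigenvalue $\lambda$ of $K$ satisfies
\[
\lambda\ge1-\frac{\nu(m+1)+\nu(4m)}{\nu(J)}\ge1-\kappa^{m(m-1)/2}.
\]

Let $x$ be a state where the positive right eigenvector for $\lambda$ is
maximal. From $x$ the chain survives $L$ rounds with probability at least
$\lambda^L$. In that event the two copies have not merged, so the first $L$
letters do not form a reset word. Hence
$\Pb_\pi(NSYN_L)\ge\pi_x\lambda^L$ for the stationary distribution $\pi$, and
$src(\mathscr R_m)\ge\lambda$. Finally, $m(m-1)/2=(n+1)(n-5)/72$.
\qed
\end{proof}

\section{Conclusions}

The \v{C}ern\'y problem for random inputs can be solved up to an absolute
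constant factor: among complete synchronizing automata with $n$ states and
$k\ge2$ letters, the largest expected reset time under uniform input is
$\Theta(k^{n-1})$. Up to a polynomial factor, the corresponding scale
$\theta^{-(n-1)}$ also bounds the time an observer needs to become almost
certain of the state of an exact $\epsilon$-machine. Complete certainty
behaves differently. For fixed $\theta<1/2$ it can take $e^{\Omega(n^2)}$
symbols on average, so the synchronization rate constant may greatly overstate
how long an observer has to wait before predicting well.

The constant $C$ produced by our proof is very large, and we made no attempt
to optimize it. The best constant for the binary alphabet remains to be found,
as does the least polynomial that can replace $n^6$ in Theorem~\ref{th_pred}.

\end{document}
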